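# When Is Linear Programming in Fixed Dimension Solvable Surely in Constant Parallel Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider linear programs with a fixed number $d$ of variables, $n$ constraints and $L$-bit integer coefficients, on a CRCW PRAM with $O(n)$ processors. Constant time is possible without randomization if and only if $L=O(\log n)$. If $d\ge2$ and $L/\log n\to\infty$, then the probability of not finishing in constant time can be made $e^{-n^\epsilon}$ for every fixed $\epsilon<1$, but not $e^{-n^{1-o(1)}}$. The lower bounds allow any instruction set and unlimited memory. Together with a known algorithm, they show that finding the maximum of $n$ integers deterministically on $O(n)$ processors takes $\Theta(\log\log L)$ time whenever $(\log n)^{1+\Omega(1)}\le L\le n$.

## 1. Introduction

Alon and Megiddo [3], building on Clarkson [7], showed that a linear program with $n$ constraints and a fixed number $d$ of variables can be solved by $O(n)$ processors *almost surely* in constant time. This means that the time bound is missed with probability at most $e^{-n^\epsilon}$ for some $\epsilon>0$. They obtain an exponent of order $1/d$, and outline an improvement to $1/16$. The deterministic algorithms of Ajtai and Megiddo [2] and Goodrich [12] take $poly(\log\log n)$ time. Here we ask how large $\epsilon$ can be, and when the word "almost" can be dropped.

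The answers depend on the number $L$ of bits in a coefficient. This is already so for $d=1$, which is the problem of finding a maximum. Valiant [17] proved that $n$ processors need $\Omega(\log\log n)$ deterministic rounds of comparisons. A PRAM, however, can use its inputs as addresses, and so it finds the maximum in constant time when $L=O(\log n)$ (Fich, Ragde and Wigderson [10]). For general $L$, Berkman, Matias and Ragde [4] achieve $O(\log\log L)$ time with $n$ processors.

Valiant's bound was carried over to the unrestricted PRAM by Ramsey theory [9], which requires very long numbers. The best result we know, due to Ragde [16; 4], requires $L=n^{\Omega(\log\log n)}$. Chaudhuri's general bound [5] avoids Ramsey theory, but is vacuous once $L\ge\log n$. We know of no earlier nonconstant lower bound on this machine for the maximum, or for linear programming in fixed dimension, when $L\le n$.

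We prove the following for fixed $d$ and $O(n)$ processors.

(i) For every $d\ge1$, deterministic constant time is possible if and only if $L=O(\log n)$.

(ii) For $d\ge2$, fixed $t$, large $n$ and $L\ge13t\log n$, every $t$-step algorithm fails on some input with probability at least $2^{-n^{1-\delta}}$, where $\delta=16^{-t-1}$. Conversely, every exponent $\epsilon<1$ is attainable in constant time, even for real coefficients.

(iii) For $d\ge2$ and $\log n\le L\le\log n\log\log n$, the deterministic time is $\Theta(L/\log n)$.

(iv) For $d=1$ and $4\log n\le L\le n$, the deterministic time is $\Omega(\log\log(L/\log n))$. Hence the algorithm of [4] is optimal for $(\log n)^{1+\Omega(1)}\le L\le n$.

Our adversary keeps a single input together with many possible changes of it, each of which affects few processors. The notion of affecting comes from Cook, Dwork and Reischuk [8]. Setting some inputs so as to block the writes of others is the idea of [5; 6], and random adversaries were developed by MacKenzie [15]. The new difficulty is that the blocking constraints must not make the remaining changes redundant. For $d=2$ we overcome it with pencils of lines through nearby points. For $d=1$ we restrict attention to a random window of digits, in the spirit of Ajtai [1].

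Section 2 describes the machine, Section 3 proves the lower bounds, and Section 4 gives the algorithms. Two probabilistic estimates are proved in the Appendix.

## 2. Preliminaries

Logarithms are to base 2. An $L$-bit integer is one of absolute value less than $2^L$. The optimal value of an input $X$ is denoted by $\operatorname{opt}(X)$.

### 2.1 The machine

For the lower bounds we use a very strong CRCW PRAM. It has processors $1,\dots,p$ and infinitely many shared cells of unlimited size. Initially, cell $i$ holds the $i$-th constraint ($1\le i\le n$), and nothing else depends on the input. In one step, each processor may write into a cell, then reads a cell, and then changes its state. The addresses and the message are arbitrary functions of the state. The new state is an arbitrary function of the old state and of what was read. Among the processors writing into a cell, the one with the smallest number wins.

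Without loss of generality, every message is tagged with the numbers of its writer and of the step. The output is a function of the state of processor 1 after $t$ steps. The machine *fails* if the output is not $\operatorname{opt}(X)$, which includes the case of not having finished. A probabilistic machine is a probability distribution over deterministic ones.

### 2.2 Changes of the input

Fix a deterministic machine, an input $X$ and a time $\tau\ge0$. Processors and cells are called *sites*, and the state of a cell is its content. We use a set of *items*, each of which determines an $L$-bit constraint by rounding. A *change* is a pair $\pi=(i,v)$ of an index and an item. The input $X+\pi$ is obtained by replacing the $i$-th constraint by that of $v$.

Compare the first $\tau$ steps of the runs on $X$ and on $X+\pi$. Let $D(\pi)$ consist of cell $i$ and of all sites whose states in the two runs differ at some moment. We say that $\pi$ *affects* these sites. Let $F(\pi)$ consist of $D(\pi)$ and of all cells accessed during these steps, in either run, by processors of $D(\pi)$.

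A set $G$ of changes is *$\beta$-small* if each of its members affects at most $\beta$ processors. Every affected cell other than cell $i$ is written by an affected processor in one of the runs. Hence, if $\beta\ge4\tau+2$, the members of a $\beta$-small set satisfy

$$|F(\pi)|\le1+\beta+4\tau\beta\le\beta^2. \tag{1}$$

A measure $\nu$ on changes is *$\beta$-spread on $G$* if, for every site $s$,

$$\nu\{\pi\in G: s\in D(\pi)\}\le\beta/n .$$

All these notions refer to the pair $(X,\tau)$.

### 2.3 The superposition property

Two changes $\pi,\pi'$ are *compatible* if $D(\pi)\cap F(\pi')=D(\pi')\cap F(\pi)=\emptyset$. In particular, their indices differ.

**Proposition 2.1.** *Let $\pi_1,\dots,\pi_m$ be pairwise compatible. During the first $\tau$ steps on $X+\pi_1+\dots+\pi_m$, each site of $D(\pi_j)$ has the same state as on $X+\pi_j$, and all remaining sites have the same states as on $X$.*

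*Proof:* Call the runs on $X$, on $X+\pi_j$ and on the combined input run $0$, run $j$ and run $*$. The claim holds initially. Assume it holds before some step, and consider the writes into a cell $c$.

Suppose $c\in D(\pi_j)$. For $l\ne j$, the processors of $D(\pi_l)$ do not access $c$ in runs $0$ and $l$, and hence not in runs $j$ and $*$. All other processors act alike in runs $j$ and $*$. So $c$ has the same content in these two runs.

Suppose $c$ is in no $D(\pi_j)$. Because of the tags, either nobody writes into $c$ in any of the runs $0,\dots,m$, or the same processor wins with the same message in all of them. In run $*$ each processor acts as in one of these runs, so the outcome is the same.

Now consider the reads. A processor of $D(\pi_j)$ reads a cell of $F(\pi_j)$, which no other $\pi_l$ affects. It therefore sees what it sees in run $j$. An unaffected processor sees what it sees in one of the runs $0,\dots,m$, and all of these lead it to the same state. ∎

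## 3. The lower bounds

Throughout this section we assume

$$t\ge1,\qquad b\ge256,\qquad b^{16^{t+1}}\le n,\qquad p\le bn. \tag{2}$$

Let $b_0$ be the power of 2 in $[b,2b)$, and let $b_{\tau+1}=b_\tau^{16}$. Then $b_t^8\le b^{16^{t+1}}\le n$. The adversary plays rounds $\tau=0,\dots,t-1$. Within round $\tau$ we write $\beta=b_\tau$.

### 3.1 One round

At the start of round $\tau$ we have an input $X$, a set $G$ which is $\beta$-small for $(X,\tau)$, and a measure $\mu$ on changes of total mass at most 1.

#### Attempts

A pair $(q,c)$ is an *attempt* of $\pi\in G$ if processor $q$ is in $D(\pi)$ and writes into cell $c$ at step $\tau+1$ on $X+\pi$. Each $\pi\in G$ has at most $\beta$ attempts. Let $A(q,c)$ be the set of members of $G$ with the attempt $(q,c)$, and let

$$A^*(q,c)=\bigcup_{q'\le q}A(q',c).$$

Call $(q,c)$ *crowded* if $\mu(A^*(q,c))\ge\beta^6/n$. Let $A^\circ(c)$ be the union of the sets $A(q,c)$ over those $q$ for which $(q,c)$ is not crowded.

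#### Blocking the crowded attempts

Make $m=\lfloor n/\beta^5\rfloor$ independent draws from $\mu$. If the mass of $\mu$ is less than 1, a draw is void with the remaining probability. *Keep* a draw $u$ if $u\in G$ and $F(u)\cap D(u')=\emptyset$ for every other draw $u'\in G$. The kept draws form a pairwise compatible set $U$. Let $X'$ be the result of applying them to $X$.

Call $\pi\in G$ *safe* if it is compatible with every member of $U$, and $U$ meets $A^*(q,c)$ for every crowded attempt $(q,c)$ of $\pi$. Let $G'$ be the set of safe changes which affect at most $\beta^{16}$ processors with respect to $(X',\tau+1)$. Thus $G'$ is $b_{\tau+1}$-small by definition.

**Proposition 3.1.** *Fix, before the draws, a probability measure $\nu$ and a set $H\subseteq G$. Suppose $\mu$ and $\nu$ are $2\beta$-spread on $G$, and*

$$\nu(H\cap A^\circ(c))\le2\beta^{13}/n\quad\text{for every cell }c. \tag{3}$$

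*Then $\nu$ is $\beta^{16}$-spread on $H\cap G'$ for $(X',\tau+1)$, whatever the draws are. Moreover, $\mathrm E\,\nu(H\setminus G')\le6/\beta$.*

*Proof:* We first bound the mass of the unsafe changes. By (1), independent draws from $\nu$ and $\mu$ are incompatible members of $G$ with probability at most $4\beta^3/n$. So the members of $G$ which are incompatible with a member of $U$ have expected $\nu$-mass at most $4/\beta^2$.

Let $(q,c)$ be crowded, and put $\alpha=\mu(A^*(q,c))$. The probability that no draw falls in $A^*(q,c)$ is at most $e^{-\alpha m}\le e^{-\beta/2}$. Any one draw prevents a given member of $G$ from being kept with probability at most $2\beta^3/n$. Hence the probability that the $j$-th draw is the first in $A^*(q,c)$, and is not kept, is at most

$$\alpha(1-\alpha)^{\max(j-2,0)}\cdot 2m\beta^3/n .$$

The sum over $j$ is at most $4/\beta^2$. Altogether, the unsafe members of $G$ have expected $\nu$-mass at most

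$$4/\beta^2+\beta\,(e^{-\beta/2}+4/\beta^2)\le5/\beta .$$

Next, fix the draws and let $\pi$ be safe. We continue to write $D(\pi)$ for the set defined by $(X,\tau)$. Apply Proposition 2.1 to $U$ and to $U\cup\{\pi\}$. It shows that during the first $\tau$ steps the runs on $X'$ and $X'+\pi$ differ only on $D(\pi)$. If $\pi$ affects a cell $c$ with respect to $(X',\tau+1)$, then one of the following holds:

(a) $c\in D(\pi)$;

(b) the winner at $c$ in step $\tau+1$ on $X'$ is in $D(\pi)$;

(c) the winner $q$ at $c$ in step $\tau+1$ on $X'+\pi$ is in $D(\pi)$.

In case (c), $(q,c)$ is an attempt of $\pi$. If it were crowded, some $u\in U$ would have an attempt $(q',c)$ with $q'\le q$. By compatibility $q'\neq q$, and by Proposition 2.1 processor $q'$ also writes into $c$ on $X'+\pi$. Then $q$ would not win. Therefore $\pi\in A^\circ(c)$.

The winner in (b) does not depend on $\pi$. So the safe members of $H$ which affect a given cell have $\nu$-mass at most $(4\beta+2\beta^{13})/n$. A processor is affected only if it is in $D(\pi)$, or the cell it reads in step $\tau+1$ on $X'$ is affected. Thus for every site this mass is at most $(6\beta+2\beta^{13})/n\le\beta^{14}/n$, which proves the first assertion.

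The sum of these masses over all processors is at most $\beta^{15}$. By Markov's inequality, the safe members of $H$ outside $G'$ have mass at most $1/\beta$. ∎

### 3.2 From rounds to failure probabilities

A *schedule* consists of an input $X_0$ and a random sequence of measures $\mu_0,\dots,\mu_{t-1},\nu$, where $\nu$ is a probability measure. It is chosen without reference to the machine. Its *pool* is the list of $\lfloor n/b_\tau^5\rfloor$ draws from $\mu_\tau$, for $\tau=0,\dots,t-1$. An input is *derived* if it is obtained from $X_0$ by applying some members of the pool in order. After the pool, two further changes $\pi,\pi'$ are drawn independently from $\nu$.

**Proposition 3.2.** *Suppose a schedule has the following properties.*

(A) *For each deterministic machine one can choose, from the measures and the pool, a derived input $X_t$ and a set $G_t$ with $\mathrm E\,\nu(G_t)\ge0.9$, so that, for $(X_t,t)$, the set $G_t$ is $b_t$-small and $\nu$ is $b_t$-spread on it.*

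(B) *With probability at least $1/2$, the following holds: if the indices of $\pi$ and $\pi'$ differ, then $\operatorname{opt}(X+\pi+\pi')>\operatorname{opt}(X)$ for all derived $X$.*

*Then every probabilistic machine fails on some input with probability at least $2^{-n/b}$.*

*Proof:* Fix a deterministic machine. With probability at least $0.8$, both $\pi$ and $\pi'$ are in $G_t$. By (1), the probability that they are in $G_t$ but are incompatible, or one of them affects processor 1, is at most $(2b_t^3+2b_t)/n\le0.05$. By Proposition 2.1 and (B), with probability at least $1/4$ the inputs $X_t$ and $X_t+\pi+\pi'$ have the same output and different optima. The machine then fails on one of them.

The pool together with $\pi,\pi'$ has length $M\le2+2n/b^5$. Form an input by applying a uniformly random sublist to $X_0$. The distribution of this input does not depend on the machine, and every deterministic machine fails on it with probability at least $2^{-M-2}\ge2^{-n/b}$. The claim follows by averaging. ∎

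### 3.3 Two variables

We minimize $y$ over points $(x,y)$. An item is a line $y=ax+e$ with $|a|\le1$ and $|e|\le6$. Its constraint is $y\ge\tilde ax+\tilde e$, where $a$ and $e$ are rounded toward zero to multiples of $2^{3-L}$. After scaling, the coefficients are $L$-bit integers. For a point $z$, let $\nu_z$ be the distribution of a change with a uniform index and a line through $z$ whose slope is uniform in $[-1,1]$.

#### The schedule

Assume $L\ge13t\log n$, and put $\eta=n^{-12}$. Choose $\xi_0,\dots,\xi_t$ independently and uniformly from $[0,1]\times[2,3]$, and let

$$z_\tau=(x_\tau,y_\tau)=\sum_{j\le\tau}\eta^j\xi_j\ \in[0,2]\times[2,4].$$

Take $\mu_\tau=\nu_{z_\tau}$ and $\nu=\nu_{z_t}$. Let $X_0$ consist of $n$ copies of $y\ge0$.

**Proposition 3.3.** *This schedule has properties* (A) *and* (B).

*Proof:* For $\tau<t$ we have $y_t-y_\tau\ge(x_t-x_\tau)+\eta^t$. Hence every line of the pool, as well as $y=0$, passes at least $\eta^t$ below $z_t$. Rounding moves a line by at most $\rho=3\cdot2^{3-L}<\eta^t/2$ at $x_t$. So every derived input has optimum at most $y_t-\eta^t+\rho$. With probability $1/2$ the slopes of $\pi$ and $\pi'$ have opposite signs. Their two constraints then force $y\ge y_t-\rho$. This proves (B).

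For (A), let $G_0$ be the set of all changes. At time 0 a change affects only its own cell, so $\nu_{z_0}$ is 1-spread on $G_0$. Obtain $(X_{\tau+1},G_{\tau+1})$ from $(X_\tau,G_\tau)$ and $\mu_\tau$ as the pair $(X',G')$ of Section 3.1. Note that $(X_\tau,G_\tau)$ is independent of $\xi_\tau$ and $\xi_{\tau+1}$.

In round $\tau$, consider the family consisting of $G_\tau$, the sets $\{\pi\in G_\tau:s\in D(\pi)\}$ for all sites $s$, and the sets $A^*(q,c)$. It is determined by $(X_\tau,G_\tau)$. Each change lies in at most $1+\beta^2+\beta p\le n^2$ of its members. Let $\mathcal E_\tau$ be the event that

$$|\nu_{z_\tau}(A)-\nu_{z_{\tau+1}}(A)|\le1/n$$

for every member $A$. Given the past, $z_\tau$ is uniform in a square of side $\eta^\tau$, and $z_{\tau+1}-z_\tau$ is independent of it. By Proposition 5.1 and Markov's inequality, $\mathcal E_\tau$ fails with probability at most $100n^4\sqrt\eta=100/n^2$.

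Suppose $\mathcal E_\tau$ holds and $\nu_{z_\tau}$ is $\beta$-spread on $G_\tau$. Then $\nu_{z_{\tau+1}}$ is $2\beta$-spread on $G_\tau$. A nonempty $A^\circ(c)$ equals $A^*(q,c)$, where $q$ is largest with $(q,c)$ not crowded. So its $\nu_{z_{\tau+1}}$-mass is at most $(\beta^6+1)/n$. Conditionally on the points and on the earlier draws, Proposition 3.1 now applies to $\nu_{z_{\tau+1}}$ and $H=G_\tau$.

Let $I_\tau$ be the indicator of $\mathcal E_0\cap\dots\cap\mathcal E_{\tau-1}$. By induction, $\nu_{z_\tau}$ is $b_\tau$-spread on $G_\tau$ whenever $I_\tau=1$. The quantity $\mathrm E[I_\tau\,\nu_{z_\tau}(G_\tau)]$ starts at 1, and in round $\tau$ it decreases by at most $100/n^2+1/n+6/\beta\le7/b_\tau$. It therefore ends above $0.9$. Replacing $G_t$ by the empty set when $I_t=0$ gives (A). ∎

Propositions 3.2 and 3.3 yield the first lower bound.

**Theorem 3.4.** *Assume* (2) *and $L\ge13t\log n$. Every probabilistic $p$-processor CRCW PRAM running for $t$ steps fails, with probability at least $2^{-n/b}$, on some linear program with two variables, $n$ constraints and $L$-bit integer coefficients.*

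Unused variables extend the theorem to all $d\ge2$. The choice $b=n^{16^{-t-1}}$ gives the lower bound in (ii). A constant $b$ shows that $O(n)$ processors need deterministic time $\Omega(\min\{L/\log n,\ \log\log n\})$.

### 3.4 One variable

We now minimize $x$. An item is a number $v\in[0,1)$, with the constraint $x\ge\lfloor2^Lv\rfloor$. The input $X_0$ consists of $n$ copies of $x\ge0$. For an interval $I$, let $\nu_I$ be uniform on $\{1,\dots,n\}\times I$. We identify a set of items with the set of changes having these items. Assume

$$L\ge b^{16^{t+1}}\log n. \tag{4}$$

#### The schedule

A round starts with a dyadic interval $J$, divided into $2^W$ equal *blocks*. Initially $J=[1/2,1)$ and $W=L-1$. Put

$$Q=\beta^2,\qquad h=\left\lfloor\frac{W}{(Q+2)\log Q}\right\rfloor .$$

Divide $J$ repeatedly into $Q$ equal parts, forming a tree of depth $(Q+2)h$. Every node of the tree is a union of blocks.

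Choose $r\in\{0,\dots,h-1\}$ and $k\in\{1,\dots,Q\}$ uniformly and independently. Put $\ell_j=r+jh$ for $1\le j\le Q+1$. For $v\in J$, let $N_j(v)$ be the node of depth $\ell_j$ which contains $v$. Let $\Lambda_j(v)$ be the union of the children of $N_j(v)$ to the left of the child containing $v$.

The next interval $J'$ is a uniformly random node of depth $\ell_k+1$. Its blocks are its descendants of depth $\ell_{k+1}$, so that $W'=(h-1)\log Q$. For $j\le k$, the sets $N_j=N_j(v)$ and $\Lambda_j=\Lambda_j(v)$ are the same for all $v\in J'$. The measure of the round is

$$\mu(A)=\frac1Q\sum_{j\le k}\nu_{N_j}(A\cap\Lambda_j).$$

The final measure $\nu$ is $\nu_{J}$ for the last interval $J$.

We check that the digits do not run out. If $W\ge\beta^6$, then $W'\ge W/\beta^3$. Also $\prod_{j<\tau}b_j^3\le b_\tau$, and initially $W\ge b_t^2\log n$ by (4). Hence every round starts with $W\ge b_t\log n\ge\beta^{16}\log n$. In particular, $h\ge2\beta^2\log n$.

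#### Discarding changes

Let $G\subseteq J$ be $\beta$-small. Consider an attempt $(q,c)$ of a change $(i,v)\in G$, and write $N=N_j(v)$ and $\Lambda=\Lambda_j(v)$. The attempt is *dominated at $j$* if

$$\nu_N(A^*(q,c)\cap\Lambda)\ge\beta^8/n .$$

It is *exceptional at $j$* if

$$\nu_N(A(q,c))\ge n^{-3}\quad\text{and}\quad\nu_N(A(q,c)\cap\Lambda)<\nu_N(A(q,c))/Q .$$

Discard a change if one of its attempts is exceptional at $k+1$, or is dominated at $k+1$ but at no smaller index. Let $H$ be the rest of $G$. It depends on $r$ and $k$, but not on $J'$.

**Proposition 3.5.** *We have $\mathrm E\,\nu_J(G\setminus H)\le4/\beta$. For every block $N$ of $J'$, condition* (3) *holds for $\nu_N$ and $H$.*

*Proof:* Given $r$, an attempt of a given change has at most one least index at which it is dominated. This index equals $k+1$ with probability at most $1/Q$. So the second reason for discarding costs at most $\beta/Q=1/\beta$.

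The depth $\ell_{k+1}$ is uniform on a set of $Qh$ depths. Apply Proposition 5.2 to each $A(q,c)$, with $\gamma=n^{-3}$. Since $\sum_{q,c}\nu_J(A(q,c))\le\beta$, the first reason costs at most

$$\beta\left(\frac2Q+\sqrt{\frac{3\ln n}{2Qh}}\right)\le\frac3\beta .$$

Now fix a block $N$ of $J'$ and a cell $c$. Every change in $H\cap A^\circ(c)\cap N$ has an attempt $(q,c)$ which is not crowded. By the definition of $\mu$, this attempt is not dominated at any $j\le k$. By the definition of $H$, it is then neither dominated nor exceptional at $k+1$.

The processors $q$ with $\nu_N(A(q,c))<n^{-3}$ account for mass at most $p/n^3\le1/n$. Fix a child of $N$, and let $\Lambda$ be the union of the children to its left. Let $Y$ be the set of the other processors $q$ which arise, as above, from changes in this child. If $Y\neq\emptyset$ and $q^*=\max Y$, then

$$\sum_{q\in Y}\nu_N(A(q,c))\le Q\sum_{q\in Y}\nu_N(A(q,c)\cap\Lambda)\le Q\beta\,\nu_N(A^*(q^*,c)\cap\Lambda)<\frac{\beta^{11}}n .$$

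The middle inequality holds because a change has at most $\beta$ attempts. Summing over the $Q$ children gives $\nu_N(H\cap A^\circ(c))\le(\beta^{13}+1)/n$. ∎

**Proposition 3.6.** *This schedule has properties* (A) *and* (B).

*Proof:* Each round draws its items to the left of $J'$. So all items of the pool lie to the left of the last interval, whose left end is a positive multiple of $2^{-L}$. This proves (B).

For (A), we maintain a $\beta$-small set $G\subseteq J$ on which $\nu_B$ is $\beta$-spread for every block $B$. Initially we take all changes in $J$. Since nodes are unions of blocks, $\mu$ and all the measures $\nu_N$ are $\beta$-spread on $G$.

By Proposition 3.5 we may apply Proposition 3.1 to $H$ and $\nu_N$, for each block $N$ of $J'$. Thus $X'$ and $H\cap G'\cap J'$ satisfy the requirements for the next round. The measure $\nu_{J'}$ is the average of these $\nu_N$. Given $r$ and $k$, the average of $\nu_{J'}$ is $\nu_J$. Hence

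$$\mathrm E\,\nu_{J'}(H\cap G')\ge\nu_J(G)-4/\beta-6/\beta .$$

The total loss is at most $\sum_\tau10/b_\tau<0.1$. ∎

Proposition 3.2 now gives the second lower bound.

**Theorem 3.7.** *Assume* (2) *and* (4). *Every probabilistic $p$-processor CRCW PRAM running for $t$ steps fails, with probability at least $2^{-n/b}$, to find the maximum of some list of $n$ integers of $L$ bits. In particular, $O(n)$ processors need deterministic time $\Omega(\log\log\min\{n,\ L/\log n\})$ for $L\ge4\log n$.*

This proves (iv) and the "only if" part of (i).

## 4. The algorithms

In this section $d$ is fixed, and all constants may depend on it. The machine is an ordinary CRCW PRAM with unit-cost arithmetic, in which an arbitrary writer wins.

### 4.1 Short coefficients

Let $\log n\le L\le\log^2n$. We combine the table of leading digits used in [10] with a volume argument, as in the method of simplices [18]. We allow taking the integer part of a number of absolute value at most $n$.

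#### Preparation

Suppose we minimize $\boldsymbol c\cdot\boldsymbol x$. By Cramer's rule, a box of radius $2^{O(L)}$ about the origin contains a feasible point if there is one, and an optimal point if there is one. A feasible problem is unbounded exactly when doubling this box lowers the optimum. It thus suffices to solve problems which include a box.

Call a point determined by $d$ linearly independent constraints a *vertex*. Vertices have rational coordinates of $O(L)$ bits. Add $2^{-CjL}$ to the $j$-th coordinate of $\boldsymbol c$, for each $j$, where $C$ is a large constant. This preserves all strict inequalities between values of vertices. Afterwards, the values of distinct vertices differ by at least $2^{-O(L)}$.

#### The iteration

Let $M=\lfloor n^\kappa\rfloor$, for a small constant $\kappa>0$. We maintain a set $S$ of constraints, initially those of the box, and a number $\gamma$. The latter is initially $\infty$, and when finite it is the value of a feasible point. Let $P$ be the polytope defined by $S$, and let $Z=P\cap\{\boldsymbol c\cdot\boldsymbol x\le\gamma\}$. The optimal point, if any, lies in $Z$.

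1. Solve the problem on $S$. If the optimal vertex satisfies all $n$ constraints, return it. Otherwise, if $P$ is empty or a single point, report infeasibility.

2. Let $k=\dim Z$. Find a $k$-simplex of largest volume spanned by extreme points of $Z$. Choose coordinates $\boldsymbol\xi$ on the affine hull of $Z$ in which its corners are the origin and the unit vectors. By maximality, $Z\subseteq[-1,1]^k$. The volume of $Z$ in these coordinates is at least $1/k!$.

3. Rewrite each constraint in these coordinates. Ignore it if it holds on the whole cube $[-1,1]^k$, and report infeasibility if it fails on the whole cube. Otherwise scale it to $\boldsymbol\alpha\cdot\boldsymbol\xi\ge\alpha_0$ with $\|\boldsymbol\alpha\|_1=1$, so that $|\alpha_0|\le1$. Write it into a table, at the address $(\lfloor M\alpha_0\rfloor,\dots,\lfloor M\alpha_k\rfloor)$. The winners join $S$.

4. Call a point of the grid $M^{-1}\mathbb Z^k$ *deep* if the cube of radius $(k+1)/M$ around it lies in the old $Z$ and satisfies all the winners. If there are deep points, set $\gamma$ to the least of their values.

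**Proposition 4.1.** *The algorithm is correct, and stops after $O(L/\log M)$ iterations.*

*Proof:* At a deep point every winner has slack at least $(k+1)/M$. The slacks of two constraints with the same address differ by at most this amount on $[-1,1]^k$. So deep points are feasible, and correctness follows.

Suppose step 1 does not stop, and let $\boldsymbol w$ be the optimal vertex of $P$. Since $\boldsymbol w$ is not feasible, $\gamma\ge\boldsymbol c\cdot\boldsymbol w+2^{-O(L)}$. Hence $Z$ contains a copy of $P$ shrunk toward $\boldsymbol w$ by a factor of $2^{O(L)}$. It follows that $k=\dim P\ge1$, and that the Euclidean $k$-volume of $Z$ lies between $2^{-O(L)}$ and $2^{O(L)}$.

We claim that the new $Z$ contains no cube of radius $(k+3)/M$. Otherwise, all grid points within distance $2/M$ of its center, in the maximum norm, would be deep. Their values would be both at least and at most the new $\gamma$. The objective would then be constant on $P$, which has two vertices of different values.

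By John's theorem, a convex subset of $[-1,1]^k$ containing no such cube has width $O(1/M)$, and hence volume $O(1/M)$. So each iteration either lowers the dimension of $Z$ or divides its volume by $\Omega(M)$. ∎

The set $S$ occupies $O(M^{d+1}\log n)$ cells. The feasibility test and step 3 take constant time with $n$ processors. Everything else is done in constant time by enumerating tuples of members of $S$ and grid points, and comparing all pairs of candidates. This needs $M^{O(1)}$ processors, where the exponent depends only on $d$. Taking $\kappa$ small enough, we obtain:

**Theorem 4.2.** *For fixed $d$ and $\log n\le L\le\log^2n$, a linear program with $n$ constraints and $L$-bit integer coefficients can be solved deterministically in $O(L/\log n)$ time by $O(n)$ processors.*

If $L=O(\log n)$, there are $O(1)$ iterations, and all the numbers computed have $O(\log n)$ bits. The proofs of (i) and (iii) are complete.

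### 4.2 Every exponent below 1

The coefficients may now be real. We use the following facts from [3, Section 2 and Theorem 3.9].

- Each feasible set of constraints has a canonical *solution*, a point or a ray, which is determined by at most $d$ of them. For a ray, violation of a constraint is meant asymptotically.
- There is a *defining set* of at most $d+1$ constraints. If the solution of a subset violates some constraint, then it violates one in the defining set.
- With $O(m)$ processors, the solution of $m$ constraints, or their infeasibility, is found in constant time with probability $1-o(1)$. No wrong answer is ever given.

We also use a theorem of Goldberg and Zwick [11]; see [14, Propositions 2.5 and 2.6]. For fixed $\theta>0$, with $O(m^{1+\theta})$ processors and in deterministic constant time, the number $K$ of marked cells among $m$ can be estimated by a number in $[K,2K]$, and these cells can be moved into an array of length at most $2K$.

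Fix $0<\delta<1$ and an integer $k\ge8/\delta$, and put $s=\lfloor n^{1/k}\rfloor$. As in [3], we keep a sequence of $2n$ cells, of which the first $n$ hold the constraints and the rest are initially empty. The *rate* of a solution is the fraction of the cells it violates. We replace the single sample of [3] by a tournament whose tests get longer as candidates are eliminated. Amplification by tests of increasing length is also used by Grossman and Moshkovitz [13].

**Proposition 4.3.** *For large $n$, in constant time with $O(n)$ processors, one can detect infeasibility or find the solution of a subset with rate at most $s^{-3}$, except with probability $e^{-s^{k-7}}$.*

*Proof:* Take a complete $s$-ary tree of height $k-7$. Each leaf samples $s^5$ cells and runs the algorithm of [3] on them for constant time. If a leaf detects infeasibility, we stop. A leaf which does not finish proposes the solution of the empty set. There are at most $(n+1)^d$ solutions, and one of rate above $s^{-4}$ satisfies the sample with probability at most $e^{-s}$. So a leaf proposes a solution of rate above $s^{-4}$ with probability $o(1)$.

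A node of height $j$ tests the proposal of each child on $s^{j+5}$ fresh random cells. It estimates the numbers of violations within a factor of 2, and passes on the proposal with the least estimate. With $\theta=1/k$, each level needs $O(s^k)$ processors.

Let $f_j$ be the probability that a node of height $j$ proposes a solution of rate above $\rho_j=10^js^{-4}$. By Chernoff's bound, except with probability $s\,e^{-\Omega(s^{j+1})}$, each child of rate at most $\rho_{j-1}$ shows a frequency at most $2\rho_{j-1}$, and each child of rate above $\rho_j$ shows a frequency at least $5\rho_{j-1}$. Therefore

$$f_j\le f_{j-1}^{\,s}+s\,e^{-\Omega(s^{j+1})},$$

and $f_j\le\frac12e^{-s^j}$ follows by induction. ∎

An iteration applies Proposition 4.3, and stops if the solution violates no constraint. Otherwise, divide the sequence into segments of length $s$. If the rate is at most $s^{-3}$, then at most $2n/s^3$ segments contain a violated cell. Compact the list of these segments into $4n/s^3$ places, which needs $O((n/s)^{1+1/k})=O(n)$ processors. Then copy each of these segments $s$ times into the next $4n/s$ unused cells of the sequence. If space runs out, restart.

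Each such iteration multiplies the number of copies of some member of the defining set by at least $s+1$. Since $(s+1)^{k+1}>2n$, there are at most $(d+1)k$ of them, and they use $o(n)$ cells. Since $(k-7)/k>1-\delta$, we have the following theorem, which completes (ii).

**Theorem 4.4.** *For fixed $d$ and $\delta>0$, there is a probabilistic $O(n)$-processor algorithm for linear programming with real coefficients which never errs and, for large $n$, finishes in constant time with probability at least $1-e^{-n^{1-\delta}}$.*

#### Remarks

The second variable makes the problem strictly harder. For $L=\log n\log\log n$ and $O(n)$ processors, the deterministic time is $\Theta(\log\log n)$ when $d=2$, while it is $O(\log\log\log n)$ when $d=1$ by [4].

Theorem 3.4 shows that, for $d\ge2$ and $L/\log n\to\infty$, the exponent $1-\delta$ requires $\Omega(\log(1/\delta))$ steps. We do not claim that Theorem 4.4 matches this dependence on $\delta$. For $d=1$, we have not determined the least possible failure probability for short numbers.

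## 5. Appendix

The first estimate is an elementary form of the smoothing property of the Radon transform. We use the notation $\nu_z$ of Section 3.3.

**Proposition 5.1.** *Let $\mathcal A$ be a countable family of measurable sets of changes, such that each change lies in at most $R$ members. Let $z$ be uniform in an axis-parallel square of side $\sigma$, and let $\Delta$ be a fixed vector with $\|\Delta\|_\infty\le3\eta\sigma$, where $0<\eta\le1$. Then*

$$\mathrm E\sum_{A\in\mathcal A}\big(\nu_z(A)-\nu_{z+\Delta}(A)\big)^2\le100R\sqrt\eta .$$

*Proof:* Let $K(\pi_1,\pi_2)\in[0,R]$ be the number of members containing both changes. For $\Delta_1,\Delta_2\in\{0,\Delta\}$, let $T(\Delta_1,\Delta_2)=\mathrm E\,K(\pi_1,\pi_2)$, where, given $z$, the changes are drawn independently from $\nu_{z+\Delta_1}$ and $\nu_{z+\Delta_2}$. The left side equals $T(0,0)-2T(0,\Delta)+T(\Delta,\Delta)$.

Condition on the two indices and the two slopes. The slopes differ by at least $\sqrt\eta$, except with probability at most $\sqrt\eta$. When they do, the two lines meet at a point $z+w$, where $w=(w_1,w_2)$ does not depend on $z$, and

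$$|w_1|\le12\sigma\sqrt\eta,\qquad|w_2|\le18\sigma\sqrt\eta .$$

The lines are determined by their slopes and their common point. The total variation distance between $z$ and $z+w$ is at most $30\sqrt\eta$. Hence $|T(\Delta_1,\Delta_2)-T(0,0)|\le31R\sqrt\eta$, and the claim follows. ∎

The second estimate concerns the $Q$-ary tree on $J$ of Section 3.4.

**Proposition 5.2.** *Let $\nu_J(A)>0$ and $0<\gamma<1$. Draw a change from $\nu_J$ conditioned on $A$. Independently, draw $\ell$ uniformly from a set of $T$ depths of internal nodes. Let $N$ be the node of depth $\ell$ containing the change, and let $\Lambda$ be the union of the children of $N$ to the left of the child containing it. Then*

$$\operatorname{prob}\big\{\nu_N(A)\ge\gamma\ \text{ and }\ \nu_N(A\cap\Lambda)<\nu_N(A)/Q\big\}\le\frac2Q+\sqrt{\frac{\ln(1/\gamma)}{2T}} .$$

*Proof:* Let $N_\ell$ be the node of depth $\ell$ containing the change, and let $f_\ell=\nu_{N_\ell}(A)\le1$. Given $N_\ell$, let $P$ be the distribution of the next child. Its divergence from the uniform distribution is

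$$K_\ell=\sum_aP(a)\ln(QP(a))=\mathrm E\big[\ln(f_{\ell+1}/f_\ell)\mid N_\ell\big]\ge0 .$$

The second condition in the event says that the child $a$ satisfies $\sum_{a'<a}P(a')<1/Q$. Such children have total probability at most $1/Q+\max_aP(a)$. By Pinsker's inequality, this is at most $2/Q+\sqrt{K_\ell/2}$.

Let $\ell_*$ be the first depth with $f_{\ell_*}\ge\gamma$, or $\infty$ if there is none. The first condition implies $\ell\ge\ell_*$, and whether $\ell\ge\ell_*$ is determined by $N_\ell$. By telescoping,

$$\mathrm E\sum_{\ell\ge\ell_*}K_\ell\le\ln(1/\gamma).$$

Averaging over the $T$ depths and using the concavity of the square root completes the proof. ∎

## References

[1] M. Ajtai, "A lower bound for finding predecessors in Yao's cell probe model," *Combinatorica* **8** (1988) 235–247.

[2] M. Ajtai and N. Megiddo, "A deterministic poly(log log N)-time N-processor algorithm for linear programming in fixed dimension," *SIAM J. Comput.* **25** (1996) 1171–1195.

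[3] N. Alon and N. Megiddo, "Parallel linear programming in fixed dimension almost surely in constant time," *J. ACM* **41** (1994) 422–434.

[4] O. Berkman, Y. Matias and P. Ragde, "Triply-logarithmic parallel upper and lower bounds for minimum and range minima over small domains," *J. Algorithms* **28** (1998) 197–215.

[5] S. Chaudhuri, "Sensitive functions and approximate problems," *Information and Computation* **126** (1996) 161–168.

[6] S. Chaudhuri and J. Radhakrishnan, "The complexity of parallel prefix problems on small domains," *Information and Computation* **138** (1997) 1–22.

[7] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM* **42** (1995) 488–499.

[8] S. Cook, C. Dwork and R. Reischuk, "Upper and lower time bounds for parallel random access machines without simultaneous writes," *SIAM J. Comput.* **15** (1986) 87–97.

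[9] F. E. Fich, F. Meyer auf der Heide, P. Ragde and A. Wigderson, "One, two, three ... infinity: lower bounds for parallel computation," in: *Proceedings of the 17th Annual ACM Symposium on Theory of Computing (1985)*, pp. 48–58.

[10] F. E. Fich, P. Ragde and A. Wigderson, "Relations between concurrent-write models of parallel computation," *SIAM J. Comput.* **17** (1988) 606–627.

[11] T. Goldberg and U. Zwick, "Optimal deterministic approximate parallel prefix sums and their applications," in: *Proceedings of the 3rd Israel Symposium on Theory of Computing and Systems (1995)*, pp. 220–228.

[12] M. T. Goodrich, "Fixed-dimensional parallel linear programming via relative ε-approximations," in: *Proceedings of the 7th Annual ACM-SIAM Symposium on Discrete Algorithms (1996)*, pp. 132–141.

[13] O. Grossman and D. Moshkovitz, "Amplification and derandomization without slowdown," *SIAM J. Comput.* **49** (2020) 959–998.

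[14] J. Keppeler, T. Schwentick and C. Spinrath, "Work-efficient query evaluation in constant time with PRAMs," arXiv:2301.08178.

[15] P. D. MacKenzie, "The random adversary: a lower-bound technique for randomized parallel algorithms," *SIAM J. Comput.* **26** (1997) 1559–1580.

[16] P. Ragde, "A small-domain lower bound for parallel maximum computation," Technical Report CS-92-53, University of Waterloo, 1992.

[17] L. G. Valiant, "Parallelism in comparison problems," *SIAM J. Comput.* **4** (1975) 348–355.

[18] B. Yamnitsky and L. A. Levin, "An old linear programming algorithm runs in polynomial time," in: *Proceedings of the 23rd Annual IEEE Symposium on Foundations of Computer Science (1982)*, pp. 327–328.
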